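\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Omn}{Omn}
\DeclareMathOperator{\Best}{Best}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Robust Forecast Aggregation with Overlapping Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bayesian experts forecast a binary event, each from a subset of a pool of conditionally independent signals. An aggregator combines the forecasts once, under square loss, without knowing the prior, the signal distributions, or who saw what. We determine when she can guarantee less than the trivial regret of $\frac14$, uniformly in the number of experts. For a class of overlap patterns that is closed under removing, duplicating and reordering experts, this is possible if and only if the class has finite \emph{breadth}: there is a bound on the size of a group in which every member holds a signal that the others lack. Over all patterns of breadth at most $b$, the minimal regret is $\frac14-\exp(-\Theta(\sqrt{b\log b}))$ as $b\to\infty$. The same formula holds if the prior is known to be $\frac12$ and the benchmark is only the best expert. For fixed $b$, following the most confident expert has loss at most $\delta^{1/(2b)}$, up to logarithmic factors, whenever the pooled evidence permits loss $\delta$. No scheme has a better exponent.
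\end{abstract}

\section{Introduction}

A traveler who consults twenty weather apps has not consulted twenty independent sources. Some of the apps repeat the output of one numerical model, some blend several models, and some have not yet received the latest measurements. When fifteen of them predict rain, she cannot tell whether she has heard fifteen pieces of evidence or one piece fifteen times. A patient whose doctors have read some of the same tests is in a similar position, and so is a voter whose pundits follow some of the same polls.

Arieli, Babichenko and Smorodinsky \cite{ABS} proposed to evaluate such an \emph{ignorant aggregator} by her worst-case regret against an \emph{omniscient expert}, who knows the model and sees all the evidence. The constant forecast $\frac12$ has regret $\frac14$. They showed that a regret about ten times smaller is attainable with two experts, if one knows everything that the other knows or if the two are conditionally independent. With many conditionally independent experts, the minimal regret tends to $\frac14$.

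Nested evidence and disjoint evidence are two extreme patterns of overlap. Which patterns allow a large crowd to be aggregated, and how well? We study this question in the following setting.
\begin{itemize}
\item What do the experts know? There is a pool of conditionally independent signals, and each expert sees a subset of it. We call the list of subsets a \emph{panel}.
\item What does the aggregator know? She sees the forecasts and knows that the panel belongs to some class. The class is \emph{closed}: experts may be removed, duplicated or reordered. In particular, the number of experts is unrestricted.
\item How is the diversity of a panel measured? Its \emph{breadth} is the size of the largest group of experts in which each member sees a signal that no other member sees.
\end{itemize}

\subsection{Our Contribution}

All our results concern a binary state and the square loss. The main one identifies the minimal regret over all panels of breadth at most $b$, with any number of experts and signals. As $b\to\infty$, it is
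\[
\frac14-\exp\Big(-\Theta\big(\sqrt{b\log b}\big)\Big)
\]
(Theorems \ref{th:lower} and \ref{th:upper}). The upper bound is attained by an explicit scheme. Its main ingredient is a vote among the experts whose forecasts fall outside a random band around $\frac12$.

The lower bound needs only $b$ signals in total. It holds even if the aggregator knows that the prior is $\frac12$ and competes only with the best expert. This obstacle is different from the one found in \cite{ABS}, which disappears once the prior is known. In our construction some expert is almost certain of the state, and yet the vector of forecasts is almost independent of it.

We also ask whether the aggregator learns the state when the pooled evidence nearly reveals it. For fixed breadth $b$ she does. If the omniscient expert has loss at most $\delta$, then following the most confident expert has loss at most $\delta^{1/(2b)}$ times a power of $\log\frac1\delta$. Over all panels of breadth at most $b$, no scheme improves the exponent (Theorem \ref{th:entropy}).

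Together these results give a characterization (Theorem \ref{th:char}). A closed class admits a regret below $\frac14$ if and only if its breadth is finite, and the same condition is necessary and sufficient for learning the state.

\subsection{Related Literature}

The closest work is \cite{ABS}, from which we take the regret criterion, both benchmarks and the minimal entropy scheme. Its upper bound for two conditionally independent experts was improved in \cite{GHH,CPT}. Neyman and Roughgarden \cite{NR} treat many experts whose signals are substitutes, with guarantees that decay in the number of experts.

Our model of overlap is the partial evidence model of Babichenko and Garber \cite{BG}, which is related to the partial information framework of \cite{SPU}. In \cite{BG} the aggregator learns from repeated interaction. Other work lets her ask additional questions \cite{FMNW} or use the joint distribution of the forecasts \cite{GLM}. Our aggregator sees a single vector of forecasts. Bara \cite{Bara} studies reports that are derived from the same evidence, and the overconfidence they cause when treated as independent. Following the most confident expert is known in psychology as maximum-confidence slating \cite{Koriat}.

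Breadth is a classical parameter of lattices. For set systems it appears in \cite{FT}, and it is the star number of \cite{HY} with the center fixed at the empty set. Our proofs use a weighted form of the sampling lemma of \cite{GW}, the counting idea behind sample compression \cite{LW}, and standard tools of concentration and chaining. The scale-free multiplicities in our lower bound are inspired by the sequence of look-alike information structures in \cite{ABS}.

\section{Model}

The state is $\omega\in\{0,1\}$. A \emph{panel} is a list $(A_1,\dots,A_n)$ of finite sets, whose union we identify with $[m]$. An \emph{information structure} $\p$ on the panel consists of a prior $\mu=\p(\omega=1)\in(0,1)$ and finitely valued signals $s_1,\dots,s_m$ that are independent given $\omega$. Signal $j$ has law $p_j^\omega$ in state $\omega$, and it may be uninformative. Expert $i$ announces $x_i=\p(\omega=1\mid (s_j)_{j\in A_i})$. The omniscient expert announces $\hat x=\p(\omega=1\mid s_1,\dots,s_m)$.

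An \emph{aggregation scheme} $f$ maps each $x\in\bigcup_n[0,1]^n$ to a forecast in $[0,1]$. Write
\[
\Loss(f,\p)=\E(f(x)-\omega)^2,\qquad \Omn(\p)=\E(\hat x-\omega)^2,
\]
and $\Best(\p)=\min_i\E(x_i-\omega)^2$. For a class $\cC$ of panels define
\begin{align*}
R(\cC)&=\inf_f\ \sup_{\p}\ [\Loss(f,\p)-\Omn(\p)],\\
R^B(\cC)&=\inf_f\sup_{\p:\,\mu=1/2}[\Loss(f,\p)-\Best(\p)],
\end{align*}
where $\p$ ranges over the information structures on panels in $\cC$. The first quantity is the minimal regret of \cite{ABS}. The second gives the aggregator a known prior and an easier benchmark. Clearly $R^B(\cC)\le R(\cC)\le\frac14$.

\begin{definition}
The \emph{breadth} of a panel is the largest $k$ for which there are $k$ experts, each of whom sees a signal that none of the other $k-1$ sees. The breadth of a class is the supremum of the breadths of its panels. A class is \emph{closed} if, together with $(A_1,\dots,A_n)$, it contains $(A_{i_1},\dots,A_{i_k})$ for every finite nonempty sequence of indices, with repetitions allowed.
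\end{definition}

Let $\cB_b$ be the closed class of all panels of breadth at most $b$. Nested panels belong to $\cB_1$, whereas $n$ disjoint nonempty sets have breadth $n$. The class $\cB_b$ contains every panel on $b$ signals. It contains every panel whose experts follow $b$ news feeds, reading each feed up to an arbitrary date. It also contains every panel in which no expert misses more than $b-1$ signals.

For $J\subseteq[m]$, let $\Av(J)$ be the union of those $A_i$ that are disjoint from $J$.

\begin{lemma}\label{lem:breadth}
A panel of breadth at most $b$ has the following properties.
\begin{enumerate}
\item[(i)] The union of any family of its sets is the union of at most $b$ of them.
\item[(ii)] For every $J$, at most $b$ elements $j$ satisfy $A_i\cap J=\{j\}$ for some $i$. In particular, the panel has VC dimension at most $b$.
\item[(iii)] Every $J$ has a subset $B$ with $|B|\le b$ and $\Av(B)=\Av(J)$.
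\end{enumerate}
\end{lemma}
\begin{proof}
In a minimal subfamily with the same union, every set has an element that the others lack. This gives (i). For (ii), choose one set for each such $j$ and apply the definition. For (iii), take a minimal $B\subseteq J$ that meets every $A_i$ met by $J$. Each $j\in B$ then satisfies $A_i\cap B=\{j\}$ for some $i$, so (ii) applies.
\end{proof}

We use the following notation throughout. The joint law of the signals in state $\omega$ is $P_\omega$, with expectation $\E_\omega$. Put
\[
\lambda=\log\frac{\mu}{1-\mu},\qquad \ell_j=\log\frac{p^1_j(s_j)}{p^0_j(s_j)},\qquad S(J)=\sum_{j\in J}\ell_j .
\]
The log-odds of expert $i$ are $\lambda+S(A_i)$. Let $t(J)$ be the total variation distance between the laws of $(s_j)_{j\in J}$ in the two states. It is monotone and subadditive in $J$. Let
\[
h_j=1-\sum_s\sqrt{p_j^0(s)p_j^1(s)}=\frac12\sum_s\Big(\sqrt{p_j^1(s)}-\sqrt{p_j^0(s)}\Big)^2,\qquad h(J)=\sum_{j\in J}h_j .
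\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Panels of Large Breadth}

We begin with the limits of aggregation.

\begin{theorem}\label{th:lower}
There is $c>0$ such that, for all sufficiently large $b$:
\begin{enumerate}
\item[(i)] $R^B(\cB_b)\ge\frac14-e^{-c\sqrt{b\log b}}$, even if only panels on at most $b$ signals are used.
\item[(ii)] Every closed class $\cC$ of breadth at least $b$ has $R(\cC)\ge\frac14-e^{-c\sqrt b}$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iii)] If a closed class has infinite breadth, then for every scheme $f$ and every $\varepsilon>0$ there is an information structure on one of its panels with $\mu=\frac12$, $\Best(\p)\le\varepsilon$ and $\Loss(f,\p)\ge\frac14-\varepsilon$.
\end{enumerate}
\end{theorem}

The adversary arranges for the same forecasts to appear in both states, and then conceals how many distinct experts are behind each one. The next lemma does the concealing. All distances between laws are in total variation.

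\begin{lemma}\label{lem:hide}
For all integers $k\ge1$, $B\ge0$ and every $\zeta>0$, there are bounded random positive integers $w_1,\dots,w_k$ and a law $\pi$ with the following property. For every nonempty $I\subseteq[k]$ and every integer $0\le y\le B$, the law of $y+\sum_{i\in I}w_i$ is within $\zeta$ of $\pi$.
\end{lemma}
\begin{proof}
Let $W=He^V$, with $V$ uniform on $[0,\Lambda]$. Put $w_i=\lfloor W\rfloor+v_i$, where the $v_i$ are uniform on $[Q]$ and all these variables are independent. Let $\pi$ be the law of $w_1$. For $i_0\in I$,
\[
y+\sum_{i\in I}w_i=|I|\lfloor W\rfloor+y'+v_{i_0},
\]
where $y'\in[0,B+kQ]$ is an integer independent of $(W,v_{i_0})$. Replacing $|I|\lfloor W\rfloor+y'$ by $\lfloor |I|W+y'\rfloor$ changes the law of this sum by at most $k/Q$. The laws of $|I|W$ and $W$ are within $(\log k)/\Lambda$. For fixed $Q$ and $\Lambda$, the distance between the laws of $|I|W+y'$ and $|I|W$ tends to zero as $H\to\infty$, by continuity of translation in $L^1$. Take $Q$ and $\Lambda$ large, and then $H$ large.
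\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We describe a mixed strategy for the adversary, with $\mu=\frac12$. Its parameters are integers $d\ge2$ and $G,N\ge1$ and a real $\nu>0$. Put $\epsilon_g=\nu d^{\,g-G}$ for $1\le g\le G$.

\emph{Signals.} Any two reals of opposite signs are the log-likelihood ratios of a unique binary signal. Take $N$ \emph{base} signals with ratios $\pm\epsilon_1$. For each $g\le G$, $\sigma\in\{-1,1\}$ and $k\in\{2,3\}$, take $N$ signals of \emph{type} $(g,\sigma,k)$, with ratios $\sigma k\epsilon_g$ and $-\sigma\epsilon_g$. Such a signal \emph{fires} when it takes the first value.

In both states, each value of each signal has probability at least some $q=q(\nu)>0$. Indeed, these probabilities are positive continuous functions of $\epsilon_g\in(0,\nu]$, with positive limits at zero. Assume that $N\ge2d/q$. Call a realization \emph{good} if both base values occur and at least $d$ signals of each type fire. By Chernoff's bound, in either state a realization fails to be good with probability at most $(4G+2)e^{-qN/8}$.

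\emph{Teams.} A \emph{level} is a number $z=\sigma v\epsilon_g$ with $v\in\{2,\dots,d\}$. This representation is unique. If $v$ is even, the \emph{team} of $z$ consists of all sets of $v/2$ signals of type $(g,\sigma,2)$. If $v$ is odd, it consists of all sets made of $(v-3)/2$ such signals and one signal of type $(g,\sigma,3)$.

A member $A$ of this team has $S(A)=z$ if all its signals fire. In a good realization this happens for at least one member. Otherwise $S(A)$ is an integer multiple of $\epsilon_g$, and $|S(A)|<|z|$ because $|A|\le v/2$. Since $\epsilon_g=d\epsilon_{g-1}$ for $g\ge2$, that value is $0$, $\pm\epsilon_1$, or a level closer to zero.

\emph{Multiplicities.} Process the levels in nonincreasing order of absolute value. For each team apply Lemma \ref{lem:hide}, with fresh randomness and with $B$ a deterministic bound on the number of experts created so far. Create $w_i$ experts who see the $i$-th member of the team. After the last team, create for each base signal an independent number of experts, uniform on $[Q]$, who see only that signal. Add experts who see one uninformative signal until the total reaches a fixed $n$. Finally, order the experts uniformly at random. This is a finite mixture of information structures on at most $(4G+1)N+1$ signals.

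\emph{What the aggregator sees.} Because of the random order, the counts of the nonzero log-odds are a sufficient statistic for the state. Fix a good realization and a level $z$, and condition on the multiplicities of the earlier teams. These determine the counts at all earlier levels. No later team and no base expert reports $z$. Thus the count at $z$ has the form in Lemma \ref{lem:hide}, and its conditional law is within $\zeta$ of a fixed law.

Now condition on the multiplicities of all the teams. The teams shift the two counts at $\pm\epsilon_1$ by bounded amounts. These counts contain two distinct independent summands that are uniform on $[Q]$, so for large $Q$ the shifts change their joint law by at most $\zeta$.

Hence, for good realizations, the law of all the counts is arbitrarily close to a law that depends only on the base signals. The laws of the base signals in the two states are within $N\epsilon_1/2$. For small enough $\zeta$, the laws $F_0,F_1$ of the forecast vector in the two states are therefore within
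\[
\theta=(8G+4)e^{-qN/8}+N\epsilon_1 .
\]
Since $f^2+(1-f)^2\ge\frac12$, every scheme has average loss at least
\[
\frac14\sum_x\min\{F_0(x),F_1(x)\}\ge\frac{1-\theta}4 .
\]
It has at least this loss on some structure in the mixture.

\emph{The benchmarks.} A signal with $g=G$ has $|\ell_j|\ge\nu$, so $1-h_j\le1/\cosh(\nu/2)$. A Bayesian who sees the set $J$ and forecasts $x$ has loss
\[
\E[x(1-x)]\le\E\sqrt{x(1-x)}\le\prod_{j\in J}(1-h_j).
\]
So a Bayesian who sees $k$ signals with $g=G$ has loss at most $\cosh(\nu/2)^{-k}$.

For (i), take $\nu=1$, $G=\lceil d/\log d\rceil+1$ and $N=\lceil2d/q\rceil$. Then $\epsilon_1\le e^{-d}$, and $\theta\le e^{-cd}$ for large $d$. Some expert sees $\lfloor d/2\rfloor$ signals with $g=G$, so $\Best(\p)\le e^{-cd}$. There are at most $Cd^2/\log d$ signals, which allows $d=\lfloor c\sqrt{b\log b}\rfloor$.

For (ii) and (iii), take $d=2$ and $G=N$. Every expert now sees a single signal. The construction can be realized in any closed class of breadth at least $6N^2$: select enough experts with private signals, make all other signals uninformative, and then duplicate and reorder. For (ii), let $\nu=1$ and $N=\lfloor\sqrt{b/6}\rfloor$. Both $\theta$ and $\Omn(\p)$ are then at most $e^{-cN}$. For (iii), choose $\nu$ with $1/\cosh(\nu/2)\le\varepsilon$ and let $N\to\infty$.
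\end{proof}

\section{Panels of Bounded Breadth}

\subsection{The minimal entropy scheme}

The \emph{minimal entropy scheme} $f_{ent}$ adopts a forecast that is farthest from $\frac12$, with ties broken arbitrarily. It was shown in \cite{ABS} to be suboptimal in regret for two Blackwell-ordered experts. When the evidence is strong, however, it has the best possible exponent, and it does not need to know $b$.

\begin{theorem}\label{th:entropy}
Let $b\ge1$ and $0<\delta\le\frac14$. Every information structure on a panel in $\cB_b$ with $\Omn(\p)\le\delta$ satisfies
\[
\Loss(f_{ent},\p)\le\big(Cb\log\tfrac1\delta\big)^{10b}\,\delta^{1/(2b)} .
\]
Conversely, every scheme has loss at least $\frac18\delta^{1/(2b)}$ on some such structure.
\end{theorem}

The proof appears in Appendix \ref{app:entropy}.

\subsection{Aggregation at the optimal rate}

Matching Theorem \ref{th:lower} calls for a different scheme, which also uses the counts. For a vector $z$ of log-odds and $a,a'>0$, let $n_+=|\{i:z_i\ge a\}|$ and $n_-=|\{i:z_i\le-a'\}|$. With the convention $0/0=0$, put
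\[
T(z)=\iint_{a,a'>0,\ a+a'<1}\frac{n_+-n_-}{n_++n_-}\,da\,da' .
\]
The integrand is the margin of a vote in which the experts inside the band $(-a',a)$ abstain. The \emph{band scheme} with parameter $\alpha\in(0,1)$ is
\[
f_\alpha(x)=\frac12+\frac{\alpha^2}{2}\Big(\bar x-\frac12+\alpha T(z)\Big),
\qquad \bar x=\frac1n\sum_ix_i,\quad z_i=\log\frac{x_i}{1-x_i}.
\]

\begin{theorem}\label{th:upper}
For every $b\ge2$ there is $\alpha$, depending only on $b$, such that the band scheme guarantees a regret of at most $\frac14-e^{-C\sqrt{b\log b}}$ on $\cB_b$. Consequently, as $b\to\infty$, both $R(\cB_b)$ and $R^B(\cB_b)$ are of the form $\frac14-\exp(-\Theta(\sqrt{b\log b}))$.
\end{theorem}

To analyze $T$, fix an order of the experts. Let $\Up(a,a')$ be the event that some $z_i$ lies outside $(-a',a)$ and the first such $z_i$ is at least $a$. Equivalently,
\[
\Up(a,a')=\{\exists i:\ z_i\ge a\text{ and }z_k>-a'\text{ for all }k<i\}.
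\]
Define $\Down(a,a')$ likewise, with the first such $z_i$ at most $-a'$. For $w\in[0,1]$ put
\[
U_w=\int_0^w\mathbf 1_{\Up(a,w-a)}\,da,\qquad D_w=\int_0^w\mathbf 1_{\Down(a,w-a)}\,da .
\]
The event $\Up(a,a')$ increases with $z$ and $a'$ and decreases with $a$. Translating all coordinates of $z$ has the same effect as translating the band in the opposite direction. It follows that $U_w$ is nondecreasing and $1$-Lipschitz, both in $z$ (for the supremum norm) and in $w$. Also, $U_w\ge a$ on $\Up(a,w-a)$, and $U_w\le a$ off this event. Similarly, $D_w$ is nonincreasing and $1$-Lipschitz in $z$.

In a uniformly random order, the first expert outside the band is uniform among those outside it. Hence
\begin{equation}\label{eq:order}
T=\text{the average over all orders of }\int_0^1(U_w-D_w)\,dw .
\end{equation}
Thus $T$ is nondecreasing and $2$-Lipschitz, and $|T|\le\frac12$.

For a function $g$ of the signals write $\Delta(g)=\E_1g-\E_0g$. Each $\ell_j$ is stochastically larger in state $1$, so $\Delta(g)\ge0$ whenever $g$ is nondecreasing in $(\ell_j)_j$. The main step is the following quantitative bound.

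\begin{proposition}\label{pro:main}
Let $b\ge2$, and consider a panel in $\cB_b$ in any order. Suppose that all likelihoods are positive and $t([m])\ge\frac12$. Then, for $z_i=S(A_i)$,
\[
\int_0^1\Delta(U_w)\,dw\ge e^{-C_1\sqrt{b\log b}},
\]
where $C_1$ is a positive absolute constant.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The value of $T$ is unchanged when the log-odds are clipped to $[-1,1]$, so $f_\alpha$ is continuous on $[0,1]^n$. Its loss and $\Omn(\p)$ are therefore continuous in the likelihoods, which we may assume to be positive.

Let $\alpha=\frac1{24}e^{-C_1\sqrt{b\log b}}$, $y=|\mu-\frac12|$ and $g=\bar x-\frac12+\alpha T$, so that $|g|\le1$. Suppose first that $y<\alpha$ and $t([m])<\frac12$. Then
\[
\Omn(\p)\ge\tfrac12\E\min\{\hat x,1-\hat x\}\ge\tfrac12\min\{\mu,1-\mu\}\big(1-t([m])\big)>\tfrac1{10}.
\]
The loss of $f_\alpha$ is at most $\frac14+\alpha^2$, so its regret is below $\frac15$.

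In the remaining cases we use $\E[(x_i-\frac12)(\omega-\frac12)]=\E(x_i-\frac12)^2\ge y^2$, which gives
\begin{equation}\label{eq:corr}
\E\big[g\,(\omega-\tfrac12)\big]\ge y^2-\frac{\alpha y}2+\frac\alpha4\Delta(T).
\end{equation}
If $y\ge\alpha$, the right side is at least $\alpha^2/2$. If $y<\alpha$ and $t([m])\ge\frac12$, then $|\lambda|\le5\alpha$. Proposition \ref{pro:main}, equation \eqref{eq:order} and the Lipschitz property give $\Delta(T)\ge24\alpha-4|\lambda|\ge4\alpha$. So the right side of \eqref{eq:corr} is again at least $\alpha^2/2$. In both cases
\[
\Loss(f_\alpha,\p)=\frac14-\alpha^2\,\E\big[g\,(\omega-\tfrac12)\big]+\frac{\alpha^4}4\E g^2\le\frac14-\frac{\alpha^4}4 .
\]
This proves the first assertion. The second follows from Theorem \ref{th:lower}(i).
\end{proof}

\subsection{Idea of the proof of Proposition \ref{pro:main}}

Let $L=\sqrt{b\log b}$, and suppose that the integral is much smaller than $e^{-L}$. A monotone Lipschitz statistic with almost the same mean in both states is almost constant under a suitable intermediate law. So the side on which the experts first leave a band is almost deterministic.

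From this we obtain about $L/\log b$ initial segments of the panel whose largest and smallest log-odds are both almost deterministic. Each segment has a much wider range than the preceding one. Consider a segment whose maximum is at least as far from zero as its minimum. An expert who attains the maximum must have essentially all his signals at their highest values, since otherwise resampling a signal would raise the maximum.

Bounded breadth limits the supply of such signals. Weight each signal by its probability of being below its highest value. The union of the sets whose signals are all at their highest values then has expected weight at most $b$. Some segment adds only $b/(L/\log b)=L$ to this weight. By a change of measure of cost $e^{O(L)}$ we push one of its experts well below the minimum, which contradicts the concentration of that minimum. The full proof is in Appendix \ref{app:main}.

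\section{General Closed Classes}

\begin{theorem}\label{th:char}
For a nonempty closed class $\cC$ of panels, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cC$ has finite breadth.
\item[(ii)] $R(\cC)<\frac14$.
\item[(iii)] $R^B(\cC)<\frac14$.
\item[(iv)] There is a scheme $f$ such that $\Loss(f,\p_k)\to0$ for every sequence of information structures on panels in $\cC$ with $\Omn(\p_k)\to0$.
\end{enumerate}
If the breadth $b$ of $\cC$ is finite and sufficiently large, then
\[
e^{-C\sqrt{b\log b}}\le\tfrac14-R(\cC)\le e^{-c\sqrt b}.
\]
\end{theorem}
\begin{proof}
Condition (i) implies (ii) by Theorem \ref{th:upper}, and it implies (iv) by Theorem \ref{th:entropy}. Condition (ii) implies (iii). By Theorem \ref{th:lower}(iii), both (iii) and (iv) fail when (i) fails. The displayed bounds are Theorems \ref{th:upper} and \ref{th:lower}(ii).
\end{proof}

\section{Discussion}

\subsection{Choice of benchmark}

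Theorem \ref{th:upper} competes with the omniscient expert, and Theorem \ref{th:lower}(i) uses only the best expert. The rate for $\cB_b$ therefore holds for every benchmark whose loss lies between these two, and so does the characterization. One such benchmark is the Bayesian aggregator of \cite{ABS}, who knows the information structure and sees only the forecasts.

\subsection{Extensions}

We determine the order of $\log(\frac14-R(\cB_b))$, but not its leading constant. For other closed classes, our two bounds on this logarithm differ by a factor of order $\sqrt{\log b}$. The constants in the band scheme are far too conservative for practical use. The lower bound uses an enormous number of duplicates, and it would be interesting to find the regret as a joint function of the breadth and the number of experts. Larger state spaces, and experts who choose adaptively which signals to read, are not covered here.

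\appendix

\section{Proof of Proposition \ref{pro:main}}\label{app:main}

\subsection{Preliminaries}

We use four standard facts. The first two concern independent real random variables \cite{BLM}. In the last two, $e_j$ are independent uniform signs and $v_j$ are fixed reals.
\begin{itemize}
\item \emph{Harris's inequality.} Two increasing events, or two decreasing events, are nonnegatively correlated.
\item \emph{The Efron--Stein inequality.} If $g_j$ does not depend on coordinate $j$, then $\Var g\le\sum_j\E(g-g_j)^2$.
\item By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pr\Big[\big(\textstyle\sum_je_jv_j\big)^2\ge\frac12\sum_jv_j^2\Big]\ge\frac1{12}.
\end{equation}
\item For a family of sets of VC dimension at most $b$, Dudley's entropy bound \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW} gives
\begin{equation}\label{eq:dudley}
\E\max_A\Big|\sum_{j\in A}e_jv_j\Big|\le C\Big(b\sum_jv_j^2\Big)^{1/2}.
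\end{equation}
\end{itemize}

For $u\in[0,1]$, let $P_u$ be the product of the laws $p_j^u=(1-u)p_j^0+up_j^1$, and put
\[
\xi_j=\frac{p_j^1(s_j)-p_j^0(s_j)}{p_j^u(s_j)}=\frac{e^{\ell_j}-1}{1-u+ue^{\ell_j}},\qquad \xi(J)=\sum_{j\in J}\xi_j .
\]
Under $P_u$ the $\xi_j$ are independent and centered. Each $\xi_j$ is an increasing function of $\ell_j$ with the same sign, and $|\xi_j|\ge1-e^{-|\ell_j|}\ge\frac12\min\{|\ell_j|,1\}$. For $u\in[\frac14,\frac34]$ the first two derivatives of this function are at most $\frac43$ in absolute value, and
\begin{equation}\label{eq:xi}
|\xi_j|\le4,\qquad|\xi_j-\ell_j|\le\ell_j^2 .
\end{equation}

\begin{lemma}\label{lem:var}
If $g:\mathbb R^m\to[0,1]$ is nondecreasing and $1$-Lipschitz in each coordinate, then $g=g(\ell_1,\dots,\ell_m)$ satisfies $\int_0^1\Var_u(g)\,du\le2\Delta(g)$.
\end{lemma}
\begin{proof}
Let $g_j$ be $g$ with $\ell_j$ replaced by $0$. Then $(g-g_j)\xi_j\ge0$ and $|g-g_j|\le2|\xi_j|$. Differentiating the product measure, as in the Margulis--Russo formula, gives
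\[
\frac d{du}\E_ug=\sum_j\E_u[(g-g_j)\xi_j]\ge\frac12\sum_j\E_u(g-g_j)^2\ge\frac12\Var_u(g).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weak}
Let $t(X)\le r$, where $r>0$ is below a small absolute constant.
\begin{enumerate}
\item[(i)] For $u\in[0,1]$, with $P_u$-probability at least $\frac12$ we have both $\sum_{j\in X}\ell_j^2\le Cr^2$ and $\max_i|S(A_i\cap X)|\le C\sqrt b\,r$.
\item[(ii)] For $u\in[\frac14,\frac34]$ we have $\sum_{j\in X}\E_u\xi_j^2\le C$. Moreover, each of the events $S(X)\ge t(X)/2$ and $S(X)\le-t(X)/2$ has $P_u$-probability at least $c\,t(X)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $J$,
\begin{equation}\label{eq:tv}
t(J)=\E_1(1-e^{-S(J)})_+=\E_0(1-e^{S(J)})_+ .
\end{equation}
(i) Let $J\subseteq X$ and $0<y\le1$. By \eqref{eq:tv}, $P_1(S(J)>y)\le2r/y$ and $P_1(S(J)<-y)\le P_0(S(J)<-y)\le2r/y$. On $X$, the law $P_u$ is a mixture of laws obtained from $P_1$ by switching some signals to state $0$. It is therefore within $r$ of $P_1$, and $P_u(|S(J)|>y)\le5r/y$.

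Take $y=5r/\varepsilon$ for a small absolute constant $\varepsilon$. A signed sum $\sum_{j\in X}e_j\ell_j$ is a difference of two sums $S(J)$, so it exceeds $2y$ in absolute value with probability at most $2\varepsilon$. By \eqref{eq:pz}, $P_u(\sum_X\ell_j^2>8y^2)\le24\varepsilon$.

Let $\ell'$ be an independent copy of $\ell$. For the set that maximizes $|S(A_i\cap X)|$, the corresponding sum of the $\ell'_j$ lies in $[-y,y]$ with probability at least $\frac12$. By symmetry and \eqref{eq:dudley},
\begin{align*}
P_u\big(\max_i|S(A_i\cap X)|>x+y\big)
&\le2\Pr\Big[\max_i\Big|\sum_{j\in A_i\cap X}e_j(\ell_j-\ell_j')\Big|>x\Big]\\
&\le96\varepsilon+C\sqrt b\,y/x .
\end{align*}
Taking $x=\sqrt b\,y/\varepsilon$ and $\varepsilon$ small proves (i).

(ii) We have $\E_u\xi_j^2\le4\sum_s(p_j^1-p_j^0)^2/(p_j^1+p_j^0)\le16h_j$ and $e^{-h(X)}\ge\prod_X(1-h_j)\ge1-t(X)$. This proves the first claim. On $X$, the densities of $P_1$ and $P_0$ with respect to $P_u$ are $\prod_X(1+(1-u)\xi_j)$ and $\prod_X(1-u\xi_j)$. They therefore have second moments at most $C$. By Cauchy--Schwarz, $P_u(E)\ge cP_\omega(E)^2$ for every event $E$ determined by $X$. Finally, \eqref{eq:tv} shows that $P_1(S(X)\ge t(X)/2)$ and $P_0(S(X)\le-t(X)/2)$ are at least $t(X)/2$.
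\end{proof}

We now fix the parameters of the proof. Put
\[
L=\sqrt{b\log b},\qquad K=C_0b,\qquad \bar k=\big\lceil\sqrt{b/\log b}\,\big\rceil,
\]
where $C_0\ge100$ is an absolute constant that is large compared with those in Lemma \ref{lem:weak}. Define the scales
\[
r_k=K^{-7(2\bar k+2-k)},\qquad 1\le k\le2\bar k .
\]
Thus $r_{k+1}=K^7r_k$, $r_{2\bar k}=K^{-14}$ and $r_1\ge e^{-O(L)}$.

Suppose, for a contradiction, that $\int_0^1\Delta(U_w)\,dw<\delta:=e^{-C_1L}$. The constant $C_1$ is chosen last, and no other constant depends on it. Call a quantity \emph{negligible} if it is at most $e^{O(L)}\delta^{c}$. For large $C_1$, each of the negligible quantities below is smaller than each of the lower bounds $e^{-O(L)}$ with which it is compared.

The function $w\mapsto\Delta(U_w)$ is nonnegative, $1$-Lipschitz, and zero at $w=0$. Hence
\begin{equation}\label{eq:small}
\Delta(U_w)\le\sqrt{2\delta}\qquad\text{for all }w\in[0,1].
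\end{equation}
By Lemma \ref{lem:var} there is $u\in[\frac14,\frac34]$ with $\int_0^1\Var_u(U_w)\,dw\le4\delta$. The standard deviation of $U_w$ is also $1$-Lipschitz in $w$ and zero at $w=0$. So, with $\eta=(12\delta)^{1/9}$,
\begin{equation}\label{eq:conc}
\Var_u(U_w)\le\eta^6\qquad\text{for all }w\in[0,1].
\end{equation}
From now on $P$ and $\E$ refer to this $P_u$. Put $X_i=A_1\cup\dots\cup A_i$ and $t_i=t(X_i)$, so that $t_0=0$ and $t_n\ge\frac12$.

\subsection{No scale is skipped}

\begin{lemma}\label{lem:skip}
If $r_1\le r\le K^{-11}$ and $t_{i-1}\le r$, then $t_i\le Kr$.
\end{lemma}
\begin{proof}
Otherwise $J=A_i\setminus X_{i-1}$ has $t(J)>(K-1)r$. By Lemma \ref{lem:weak}(i) there is $y=C\sqrt b\,r\ge r$ such that the event
\[
E=\{\max_k|S(A_k\cap X_{i-1})|\le y\}
\]
has $P_0$-probability at least $\frac12$. Note that $4y<1$.

Fix $a\in(y,3y)$, and fix the signals outside $J$ so that $E$ holds. The first $i-1$ experts lie inside the band $(a-4y,a)$. Therefore $\Up(a,4y-a)$ occurs if $S(J)\ge4y$, and it fails if $S(J)\le-4y$. It thus agrees with the event $S(J)>0$ except where $|S(J)|<4y$. Switching the signals in $J$ from state $0$ to state $1$ raises its probability by at least
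\[
t(J)-(e^{4y}-1)\ge t(J)-8y\ge r .
\]
By monotonicity, this switch does not lower the probability when $E$ fails, and neither does switching the remaining signals afterwards. Hence $\Delta(\mathbf 1_{\Up(a,4y-a)})\ge r/2$. Integrating over $a$ gives $\Delta(U_{4y})\ge yr\ge r_1^2$, contrary to \eqref{eq:small}.
\end{proof}

\subsection{Initial segments with concentrated extremes}

Let $M_0=N_0=0$ and
\begin{align*}
M_i&=\min\big\{\tfrac14,\ \max\{0,S(A_1),\dots,S(A_i)\}\big\},\\
N_i&=\min\big\{\tfrac14,\ \max\{0,-S(A_1),\dots,-S(A_i)\}\big\}.
\end{align*}
For a finitely valued random variable $Z$ define the quantiles
\[
Z^+=\max\{y:P(Z\ge y)>\eta\},\qquad Z^-=\min\{y:P(Z\le y)>\eta\}.
\]
Then $Z^-\le Z^+$, and each of the events $Z>Z^+$ and $Z<Z^-$ has probability at most $\eta$. Call $Z^+-Z^-$ the \emph{spread} of $Z$. An index $i$ is \emph{rigid} if $M_i$ and $N_i$ both have spread at most $\sqrt\eta$. The four sequences $M_i^\pm$ and $N_i^\pm$ are nondecreasing.

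\begin{lemma}\label{lem:rigid}
Let $1\le i'<i''$. If $M_{i''}^+>M_{i'}^-+\sqrt\eta$ and $N_{i''}^+>N_{i'}^-+\sqrt\eta$, then some $i\in[i',i'']$ is rigid.
\end{lemma}
\begin{proof}
We first show that, for all $i,k\ge1$,
\begin{equation}\label{eq:either}
M_i^+\le M_{k-1}^-+\eta\qquad\text{or}\qquad N_k^+\le N_{i-1}^-+\eta .
\end{equation}
If both inequalities fail, put $a=M_i^+-\eta$ and $a'=N_k^+$. Then
\begin{align*}
\{M_i\ge M_i^+\}\cap\{N_{i-1}\le N_{i-1}^-\}&\subseteq\Up(a+\eta,a'-\eta),\\
\{N_k\ge N_k^+\}\cap\{M_{k-1}\le M_{k-1}^-\}&\subseteq\Down(a,a').
\end{align*}
By Harris's inequality, both intersections have probability greater than $\eta^2$. We have $U_{a+a'}\ge a+\eta$ on the first and $U_{a+a'}\le a$ on the second. So $\Var(U_{a+a'})>\eta^6$, contrary to \eqref{eq:conc}.

Suppose that no index in $[i',i'']$ is rigid. Since \eqref{eq:either} is symmetric in $M$ and $N$, we may assume that $N_{i'}$ has spread greater than $\sqrt\eta$. Whenever $N_i$ has such a spread and $i<i''$, \eqref{eq:either} with both indices equal to $i+1$ shows that $M_{i+1}$ has spread at most $\eta$. By induction, $N_i$ has spread greater than $\sqrt\eta$ for every $i\in[i',i'']$.

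We walk from $i'$ to $i''$ as follows. From $k$, move to the first $i\in(k,i'']$ with $N_i^-\ge N_k^+-\eta$, or to $i''$ if there is none. In either case $N_{i-1}^-<N_k^+-\eta$, so \eqref{eq:either} gives
\[
M_i^+\le M_k^-+\eta\le M_k^++\eta .
\]
Every move except possibly the last raises $N^-$ by at least $\sqrt\eta-\eta\ge\sqrt\eta/2$. As $N^-\le\frac14$, there are at most $1+1/(2\sqrt\eta)$ moves. Hence $M_{i''}^+\le M_{i'}^-+\eta+\sqrt\eta/2\le M_{i'}^-+\sqrt\eta$, a contradiction.
\end{proof}

Fix $r=r_k$. Let $i'$ and $i''$ be the first indices at which $t_i$ exceeds $r$ and $K^3r$, respectively. Lemma \ref{lem:skip} gives $t_{i'}\le Kr$ and $t_{i''}\le K^4r$, so $i'<i''$. By Lemma \ref{lem:weak}(i), both $M_{i'}^-$ and $N_{i'}^-$ are at most $K^2r$. By Lemma \ref{lem:breadth}(i), some $i\le i''$ has $t(A_i)>K^3r/b\ge4K^2r$. Lemma \ref{lem:weak}(ii) then shows that both $M_{i''}^+$ and $N_{i''}^+$ are at least $2K^2r$, because $\eta$ is negligible.

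Lemma \ref{lem:rigid} now supplies a rigid index $i_k\in[i',i'']$. With $\rho_k=\max\{M_{i_k}^+,N_{i_k}^+\}$, we have
\begin{equation}\label{eq:scales}
r_k<t_{i_k}\le K^4r_k,\qquad r_k/K\le\rho_k\le2K^5r_k .
\end{equation}
The lower bound on $\rho_k$ follows from Lemmas \ref{lem:breadth}(i) and \ref{lem:weak}(ii), as above. The upper bound follows from Lemma \ref{lem:weak}(i) and rigidity. By \eqref{eq:scales} the indices $i_k$ increase. Put $i_0=0$ and $Y_k=X_{i_k}\setminus X_{i_{k-1}}$. These sets are disjoint.

We may assume that $\rho_k=M_{i_k}^+$ for at least $\bar k$ values of $k$. Otherwise, interchange the two states and replace $u$ by $1-u$. This preserves $P$, rigidity and \eqref{eq:scales}, and it interchanges $M$ and $N$. The rest of the proof makes no further use of $U_w$.

\subsection{Choosing a scale}

Let $\xi_j'$ be an independent copy of $\xi_j$, and put $\tau_j(x)=\E(\xi_j'-x)_+^2$. This nonincreasing function measures how much room the signal has above $x$. Let $\gamma=\eta^{1/4}$, and extend $P$ by independent variables $V_j$, uniform on $[0,1]$. Say that $j$ is \emph{flagged} if $\gamma V_j<\tau_j(\xi_j)$. The flags are independent, with probabilities
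\[
\varphi_j=\E\min\{1,\tau_j(\xi_j)/\gamma\}.
\]
Let $F$ be the union of those $A_i$ that contain no flagged signal. Let $E_j$ be the event that some $A_i$ contains $j$ and has no flagged signal other than possibly $j$. This event is independent of the flag of $j$, and $P(j\in F)=(1-\varphi_j)P(E_j)$. By Lemma \ref{lem:breadth}(ii), at most $b$ flagged signals $j$ satisfy $E_j$. Taking expectations, as in \cite{GW}, gives $\sum_j\varphi_jP(E_j)\le b$.

We can therefore choose $k$ with $\rho_k=M_{i_k}^+$ and
\begin{equation}\label{eq:budget}
\sum_{j\in Y_k}\varphi_jP(E_j)\le b/\bar k\le L .
\end{equation}
Write $M=M_{i_k}$, $X=X_{i_k}$, $X'=X_{i_{k-1}}$, $Y=Y_k$, $r=r_k$ and $\rho=\rho_k$. Note that $e^{-O(L)}\le\rho\le\frac18$, and that
\begin{equation}\label{eq:range}
P(|S(A_i)|>\rho)\le2\eta\qquad\text{for every }i\le i_k .
\end{equation}

\begin{lemma}\label{lem:likely}
With probability at least $\frac14e^{-6L}$, the following three events all occur:
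\begin{align*}
G_1&=\{\varphi_j\le\tfrac13\text{ for all }j\in F\cap Y\},\\
G_2&=\Big\{\sum_{j\in F\cap Y}\varphi_j\le2L\Big\},\\
G_3&=\{\max_iS(A_i\cap X')\le\rho/100\}.
\end{align*}
\end{lemma}
\begin{proof}
Lowering the variables $\ell_j$ and $V_j$ can only add flags and shrink $F$. So the three events are decreasing, as is each event $\{j\notin F\}$. By Harris's inequality, \eqref{eq:budget} and the bound $1-\frac23x\ge e^{-2x}$ on $[0,1]$,
\[
P(G_1)\ge\prod_{j\in Y:\ \varphi_j>1/3}\big(1-\tfrac23P(E_j)\big)\ge e^{-6L}.
\]
Markov's inequality and \eqref{eq:budget} give $P(G_2)\ge\frac12$. Since $t(X')\le K^{-3}r$ and $\rho\ge r/K$, Lemma \ref{lem:weak}(i) gives $P(G_3)\ge\frac12$. Apply Harris's inequality once more.
\end{proof}

Let $A^*$ be the first maximizer of $S$ among $A_1,\dots,A_{i_k}$. When $\varphi_j\le\frac13$, put $\theta_j=\E[\xi_j\mid j\text{ is not flagged}]$.

\begin{lemma}\label{lem:negl}
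Each of the following events has negligible probability:
\begin{enumerate}
\item[(a)] $S(A^*)<0.99\rho$, or $A^*$ contains a flagged signal.
\item[(b)] $\sum_{j\in X}|\ell_j-\xi_j|>\rho/100$.
\item[(c)] $G_1$ and $G_2$ occur, and $\max_i\big|\sum_{j\in A_i\cap F\cap Y}(\xi_j-\theta_j)\big|>\rho/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By rigidity, the event $H=\{\rho-\sqrt\eta\le M\le\rho\}$ has probability at least $1-2\eta$. On $H$ we have $S(A^*)=M\in[0.99\rho,\frac18]$. Also $\Var M\le3\eta$, so Lemma \ref{lem:weak}(ii) gives $\Cov(M,\xi(X))\le C\sqrt\eta$.

Let $M^{(j)}$ be the value of $M$ after signal $j$ is resampled, with new values $\ell_j'$ and $\xi_j'$. By exchangeability,
\[
\Cov(M,\xi(X))=\sum_{j\in X}\E\big[(M^{(j)}-M)(\xi_j'-\xi_j)_+\big],
\]
and all the integrands are nonnegative. On $H$, if $j\in A^*$ and $\xi_j'>\xi_j$, then
\[
M^{(j)}-M\ge\min\{\tfrac18,\ell_j'-\ell_j\}\ge(\xi_j'-\xi_j)/64 .
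\]
It follows that $\E[\mathbf 1_H\sum_{j\in A^*}\tau_j(\xi_j)]\le C\sqrt\eta$. Given the signals, $j$ is flagged with probability at most $\tau_j(\xi_j)/\gamma$. So event (a) has probability at most $2\eta+C\sqrt\eta/\gamma$.

(b) Let $A$ be one of $A_1,\dots,A_{i_k}$, and let $\ell'$ be an independent copy of $\ell$. The sum $\sum_A(\ell_j-\ell_j')$ has the same law as $\sum_Ae_j(\ell_j-\ell_j')$. By \eqref{eq:range}, it exceeds $2\rho$ in absolute value with probability at most $4\eta$. By \eqref{eq:pz},
\[
P\Big(\sum_{j\in A}(\ell_j-\ell_j')^2>8\rho^2\Big)\le48\eta .
\]
By Lemma \ref{lem:weak}(i), $\sum_A(\ell_j')^2\le CK^8r^2$ with probability at least $\frac12$, independently of $\ell$. Hence $\sum_A\ell_j^2\le16\rho^2+2CK^8r^2$, except with probability $96\eta$. Cover $X$ by at most $b$ such sets. Except with probability $96b\eta$,
\[
\sum_{j\in X}\ell_j^2\le CbK^{10}r^2\le K^{-3}r\le\rho/100 .
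\]
Now apply \eqref{eq:xi}.

(c) An unflagged signal has $\tau_j(\xi_j)\le\gamma$. The variance of any $Z$ equals $\E(Z'-Z)_+^2$, where $Z'$ is an independent copy. So, for $\varphi_j\le\frac13$,
\[
\Var(\xi_j\mid j\text{ is not flagged})\le\frac{\E\min\{\tau_j(\xi_j),\gamma\}}{(1-\varphi_j)^2}\le3\gamma\varphi_j .
\]
Condition on a pattern of flags for which $G_1$ and $G_2$ occur. This determines $F$. The variables $\xi_j-\theta_j$, $j\in F\cap Y$, are then independent and centered, with total variance at most $6\gamma L$. By symmetrization and \eqref{eq:dudley}, the maximum in (c) has conditional expectation at most $C\sqrt{b\gamma L}$. So event (c) has probability at most $C\sqrt{b\gamma L}/\rho$.
\end{proof}

\subsection{The contradiction}

By Lemmas \ref{lem:likely} and \ref{lem:negl}, there is an outcome at which $G_1$, $G_2$ and $G_3$ occur and (a), (b) and (c) do not. Let $A$ be the value of $A^*$ at this outcome, and put $J=A\cap Y$. At this outcome $J\subseteq F\cap Y$, $S(J)\ge0.98\rho$ and $\xi(J)\ge0.97\rho$. Consequently,
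\begin{equation}\label{eq:J}
\max_{j\in J}\varphi_j\le\tfrac13,\qquad\sum_{j\in J}\varphi_j\le2L,\qquad\sum_{j\in J}\theta_j\ge0.96\rho .
\end{equation}
The quantities in \eqref{eq:J} are not random, and from now on $A$ and $J$ are fixed sets.

Let $Q$ be the law obtained from $P$ by tripling the flag probability of each $j\in J$. Its density is a product over $j\in J$, with factor $3$ if $j$ is flagged and $(1-3\varphi_j)/(1-\varphi_j)$ otherwise. Thus
\[
\E\Big(\frac{dQ}{dP}\Big)^2=\prod_{j\in J}\Big(1+\frac{4\varphi_j}{1-\varphi_j}\Big)\le e^{12L}.
\]
Since $\E\xi_j=0$, for $j\in J$ we have
\[
\E_Q\,\xi_j=(1-3\varphi_j)\theta_j-3(1-\varphi_j)\theta_j=-2\theta_j .
\]
The other $\xi_j$ remain centered. By \eqref{eq:J}, $\E_Q\,\xi(A)\le-1.9\rho$.

On the other hand, the event $E=\{\xi(A)<-1.01\rho\}$ has negligible $P$-probability, by \eqref{eq:range} and Lemma \ref{lem:negl}(b). By \eqref{eq:xi} and Lemma \ref{lem:weak}(ii), $\E\,\xi(A)^4\le C$. H\"older's inequality gives
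\[
\E_Q\,\xi(A)\ge-1.01\rho-\E\Big[\frac{dQ}{dP}\,|\xi(A)|\,\mathbf 1_E\Big]\ge-1.01\rho-Ce^{6L}P(E)^{1/4}.
\]
The last term is negligible, whereas $\rho\ge e^{-O(L)}$. For large $C_1$ the two estimates of $\E_Q\,\xi(A)$ contradict each other. This proves Proposition \ref{pro:main}.\qed

\section{Proof of Theorem \ref{th:entropy}}\label{app:entropy}

We first bound the probability that some expert holds strongly misleading evidence. Zero likelihoods are allowed in this appendix.

\begin{lemma}\label{lem:mislead}
For a panel in $\cB_b$ and $v\ge1$,
\[
P_0\big(\max_iS(A_i)\ge v\big)\le(Cbv)^{10b}e^{-v}.
\]
\end{lemma}
\begin{proof}
All probabilities are taken in state $0$. Let $0<y\le1$. Since $|e^{\ell/2}-1|\ge\frac14\min\{|\ell|,1\}$, we have $\E_0\min\{\ell_j^2,1\}\le32h_j$. Also $|p_j^1-p_j^0|=\big(\sqrt{p_j^1}-\sqrt{p_j^0}\big)^2\coth(|\ell_j|/4)$ where $\ell_j\neq0$, so
\[
\E_0\big[(1-e^{\ell_j})\mathbf 1_{|\ell_j|\le y}\big]=(P_1-P_0)(|\ell_j|>y)\le Ch_j/y .
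\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get first $\E_0[-\ell_j\mathbf 1_{|\ell_j|\le y}]\le Ch_j/y$ and then
\begin{equation}\label{eq:mgf}
\E_0\big[e^{-\ell_j/y}\mathbf 1_{|\ell_j|\le y}\big]\le1+C_2h_j/y^2
\end{equation}
for an absolute constant $C_2$.

Split the panel into families indexed by $\sigma\in\{v,2v,4v,\dots\}$. The first consists of the sets with $h(A)\le2v$, and each later one consists of the sets with $\sigma<h(A)\le2\sigma$. Fix one family, and consider only the signals in its union $X$. By Lemma \ref{lem:breadth}(i), $h(X)\le2b\sigma$. Below, $\Av$ is computed within this family.

Let $y_k=2^{-k}(C_3b\sigma)^{-2}$ for $k\ge0$, with $C_3$ a large constant. Take independent variables $V_j$, uniform on $[0,1]$, and define the increasing random sets
\[
Z_k=\{j\in X:\ |\ell_j|>y_k\ \text{ or }\ V_j<C_2h_j/y_k^2\}.
\]
Then $\E|Z_k|\le Cb\sigma/y_k^2$. By \eqref{eq:mgf}, $\E[e^{-\ell_j/y_k}\mathbf 1_{j\notin Z_k}]\le1$. So every fixed $J\subseteq X$ satisfies
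\begin{equation}\label{eq:step}
\Pr[J\cap Z_k=\emptyset,\ S(J)<-xy_k]\le e^{-x}.
\end{equation}
For sets $B,B'$ of size at most $b$, put $J(B,B')=\Av(B)\setminus(\Av(B')\cup B')$. This set is disjoint from $B\cup B'$. Its event in \eqref{eq:step} is therefore independent of the event $B\cup B'\subseteq Z_{k+1}$. Moreover,
\[
\sum_{B,B'}\Pr[B\cup B'\subseteq Z_{k+1}]\le3^{2b}(1+\E|Z_{k+1}|)^{2b}\le(Cb\sigma/y_k^2)^{2b}.
\]
Let $\beta_k=\sigma+k+1+2b\log(Cb\sigma/y_k^2)$. By a union bound, outside an event of probability $e^{-\sigma}$,
\begin{equation}\label{eq:chain}
S(J(B,B'))\ge-\beta_ky_k
\end{equation}
for all $k$ and all such $B,B'\subseteq Z_{k+1}$ with $J(B,B')\cap Z_k=\emptyset$.

Assume \eqref{eq:chain}, and let $A$ be a member of the family with $S(A)\ge v$. The sets $A^k=\Av(Z_k\setminus A)$ decrease with $k$ and contain $A$, and $A^k\setminus A$ is disjoint from $Z_k$. For large $k$ the set $Z_k$ contains every informative signal, so $S(A^k)=S(A)$. By Lemma \ref{lem:breadth}(iii), $A^k=\Av(B_k)$ for some $B_k\subseteq Z_k$ of size at most $b$. The set $A^k\setminus A^{k+1}$ consists of $J(B_k,B_{k+1})$ and at most $b$ further signals, and it is disjoint from $Z_k$. Hence, for large $C_3$,
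\[
S(A)-S(A^0)\le\sum_{k\ge0}(\beta_k+b)y_k\le Cy_0\big(\sigma+b\log(b\sigma/y_0)\big)\le1 .
\]
So there is $B\subseteq Z_0$ with $|B|\le b$ such that $\Av(B)$ contains a member of the family and $S(\Av(B))\ge v-1$.

Fix any $B$ for which $\Av(B)$ contains a member of the family. The event $S(\Av(B))\ge v-1$ is independent of the event $B\subseteq Z_0$, and it has probability at most $e^{1-\sigma}$. For $\sigma=v$ this follows from $\E_0e^{S(\Av(B))}\le1$. For $\sigma>v$ it follows from $\E_0e^{S(\Av(B))/2}\le e^{-h(\Av(B))}\le e^{-\sigma}$. The family therefore contributes at most
\[
e^{-\sigma}+(1+\E|Z_0|)^be^{1-\sigma}\le(Cb\sigma)^{5b}e^{-\sigma}.
\]
Sum over $\sigma=2^kv$, using $\sum_{k\ge0}2^{5bk}e^{1-2^k}\le(Cb)^{5b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}]
Let $\err(J)$ be the least probability of error in guessing the state from the signals in $J$. It is the sum of $\min\{\mu P_1,(1-\mu)P_0\}$ over the realizations of these signals. By Lemma \ref{lem:breadth}(i), $[m]$ can be partitioned into possibly empty sets $J_1,\dots,J_b$, each contained in some $A_i$. A product of minima is at most the minimum of the products, so
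\[
\Best(\p)^b\le\prod_{k=1}^b\err(J_k)\le\err([m])\le2\Omn(\p)\le2\delta .
\]

Let $v\ge1$ and $\Phi=(Cbv)^{10b}\ge e$. The probability that $\omega=0$ and some expert has log-odds at least $v$ is at most $\Phi e^{-v}$. For $\lambda\le0$ this follows from Lemma \ref{lem:mislead}. For $0<\lambda\le v-1$, apply that lemma at $v-\lambda$ and use $1-\mu\le e^{-\lambda}$. For $\lambda>v-1$ the last inequality suffices. The symmetric bound holds in state $1$.

The best expert has loss $\E[x_i(1-x_i)]$, so his log-odds lie in $(-v,v)$ with probability at most $4e^v\Best(\p)$. Outside these three events, the most confident expert has log-odds of absolute value at least $v$ and of the correct sign. Therefore
\[
\Loss(f_{ent},\p)\le(2\Phi+1)e^{-v}+4e^v(2\delta)^{1/b}.
\]
The choice $v=1+\frac1{2b}\log\frac1\delta$ gives the upper bound.

The lower bound extends the Blackwell-ordered example of \cite{ABS}. Let $o=\delta^{1/(2b)}$ and $x=o/(1+o)$, and take the prior $x$. Each of the first $b$ experts has his own binary signal, which is high with probability $1$ in state $1$ and with probability $o^2$ in state $0$. Another $b$ experts see nothing. This panel has breadth $b$. Guessing state $1$ exactly when all signals are high shows that $\Omn(\p)\le o^{2b}=\delta$. In state $1$, which has probability $x$, the first $b$ experts announce $1-x$ and the others announce $x$.

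Now interchange the two states and the two groups of experts. In the resulting structure the same vector of forecasts occurs in state $0$, again with probability $x$. Any answer to this vector is at distance at least $\frac12$ from one of the two states. So every scheme has loss at least $x/4\ge o/8$ on one of the two structures.
\end{proof}

\end{document}
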